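# How Patient Must Satisficing Agents Be? Uncomputable Discount Factors for Pure Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for discounted-sum games usually take the discount factor as given. A designer often needs the converse, namely how patient the agents must be for all of them to be satisfied. We study this question for deterministic games and pure strategies. In a zero-sum repeated game where each agent wants a nonnegative discounted sum, call the least patience at which all can succeed the *critical discount factor*. With two agents it has a rational closed form. We show that with three agents it can be an uncomputable real, and that no algorithm approximates it within a constant factor. For three-agent games with states, we then show that it is undecidable whether some discount factor in a prescribed nondegenerate interval admits a Nash equilibrium. This holds for satisficing goals, for optimization goals, and for $\epsilon$-equilibria with $\epsilon=1$. Finally, with five agents it is undecidable whether an equilibrium exists for all sufficiently patient agents, where in the satisficing case the winners are prescribed.

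## 1 Introduction

Quantitative verification of multi-agent systems commonly aggregates rewards by a discounted sum. Rajasekaran, Bansal and Vardi [2023] proposed giving the agents *satisficing* goals, under which an agent cares only whether its discounted sum meets a threshold. They showed that pure Nash equilibria with prescribed winners can be found in PSPACE. Their algorithm needs the discount factor to be a known integer, as do the automata behind it and their later refinements [Bansal et al., 2022; Bertrand et al., 2026].

The purpose of satisficing goals is to make cooperation possible, and in game theory the usual measure of how hard cooperation is to achieve is the patience it requires. In a repeated game, sufficiently patient agents can realize any convex combination of stage rewards by taking turns [Sorin, 1986]. This fact underlies the folk theorem without public randomization [Fudenberg and Maskin, 1991], and a sufficient level of patience can be computed [Dasgupta and Ghosh, 2019]. It is therefore natural to ask for the level that is actually necessary or, more generally, for the set of discount factors at which an equilibrium exists.

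For a single non-integral rational discount factor, such questions meet an old obstacle. The constrained existence of equilibria is at least as hard as the *target discounted-sum problem* [Brice et al., 2023; Brice, 2026], whose decidability is open [Boker et al., 2015; Boker, 2026]. One might hope that the difficulty disappears when we are free to choose the discount factor. For two-agent zero-sum repeated games it does, as we observe in Section 3.

Our main contribution is to show that this hope fails with one more agent. Section 4 takes any effectively closed set of infinite binary words and builds a three-agent zero-sum repeated game with integer rewards. Above an explicit bound, the real discount factors at which all three agents can reach the threshold $0$ form a computable copy of that set. Hence the critical discount factor cannot be approximated by an algorithm, and for one fixed game it is uncomputable. These games have a single state and no chance moves, and the strategies are pure.

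The agents in these repeated games are very impatient at the critical point. Section 5 uses states to move the construction into any interval and to make it govern the bare existence of a pure Nash equilibrium, for satisficing and optimizing agents alike. Section 6 treats strict thresholds and $\epsilon$-equilibria, where undecidability persists even if only rational discount factors are allowed. Section 7 gives a separate five-agent construction for the limit of perfect patience. None of these results decides the target discounted-sum problem for a given rational discount factor.

The closest earlier technique that we know is due to Endrullis, Shallit and Smith [2017]. They proved it undecidable whether a finite automaton accepts a pair of numbers whose quotient is a power of the base, using the fact that such a quotient shifts digits by an unbounded amount. We borrow the idea that a multiplication can act as a delay. In our setting the multiplier is a fixed integer and the base is unknown. The rewards alone, with no finite control, must force infinitely many delays. Related undecidability results for fractals [Dube, 1993] and discounted-sum automata [Boker and Hefetz, 2023] use several contraction ratios, whereas we have only one. We also use the classical encodings of computations by tilings [Wang, 1961; Büchi, 1962] and by counters [Minsky, 1967].

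## 2 Preliminaries

**Discounted-sum games.** We follow the model of Rajasekaran et al. [2023]. A game has finitely many states, an initial state, and a finite set $\Omega$ of agents, each with finitely many actions. At every step the agents act simultaneously. The state and the actions determine the next state and an integer reward for each agent. A *repeated game* has only one state. It is *zero-sum* if the rewards at each step add up to $0$.

The discount factor is a real number $\gamma>1$, which we do not regard as part of the game. If Agent $i$ receives $w_0,w_1,\dots$, its cumulative reward is $R_i=\sum_n w_n\gamma^{-n}$. Thus a *larger* $\gamma$ means *less* patience. A strategy maps histories to actions. All strategies in this paper are pure, so a strategy profile produces one play, its *primary trace*.

**Goals and equilibria.** An agent with an *optimization goal* prefers larger values of $R_i$. An agent with a *satisficing goal*, such as $R_i\ge t$ or $R_i>t$, only prefers meeting the condition to missing it. A profile is a *Nash equilibrium* if no agent can obtain a preferred play by changing its own strategy. For satisficing goals, a *$W$-NE* is a Nash equilibrium whose primary trace satisfies exactly the agents in $W$. Satisfied agents never want to deviate, so an $\Omega$-NE exists iff some play satisfies everyone. A profile is an *$\epsilon$-equilibrium* if no agent can raise its $R_i$ by $\epsilon$ or more.

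**Machines.** A real is *computable* if an algorithm approximates it to any requested precision. By a *machine* $M$ we mean a deterministic one-tape Turing machine that runs on an infinite binary word $x=x_1x_2\dots$. Tape square $i\geq 0$ carries $x_{i+1}$ on a read-only track. The head starts on square $0$ and does not move in the first step. A halted configuration repeats forever.

Let $L(M)$ be the set of words on which $M$ never halts. Sets of this form are called *effectively closed*. Emptiness of $L(M)$ is undecidable, already for machines that ignore $x$. There is also a machine for which $L(M)$ is nonempty but contains no computable word; see [Jockusch and Soare, 1972]. For instance, let $M$ halt when it finds an $e$ such that program $e$ outputs $x_e$ on input $e$.

**Tilings.** A *cell* is a pair $(i,j)$ with $0\le i<j$, and it lies in *row* $j$. Its *left* neighbor is $(i-1,j)$ and its *lower* neighbor is $(i,j-1)$, whenever these are cells. A *tiling system* consists of a finite set $\Theta$ of tiles and a relation
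$$\Delta\subseteq(\Theta\cup\{\bot\})^2\times\{0,1\}\times\Theta .$$
A *tiling for $x$* assigns a tile $\theta(i,j)$ to each cell so that
$$\big(\theta(i-1,j),\ \theta(i,j-1),\ x_j,\ \theta(i,j)\big)\in\Delta,$$
where a missing neighbor has tile $\bot$.

We associate a tiling system with $M$. Let the content of a tape square include the control state if the head is there. The next content of a square is then a function $\varphi$ of three adjacent contents, where $\bot$ counts as a square without the head. A tile is a triple $(\mathit{new},\mathit{old},\mathit{guess})$ of contents or $\bot$, and all entries of a missing tile are read as $\bot$. The relation $\Delta$ requires the following.

**(1)** $\mathit{old}$ equals the $\mathit{new}$ entry of the lower neighbor. It also equals the $\mathit{guess}$ entry of the left neighbor, if there is one.

**(2)** If $\mathit{old}\ne\bot$, then $\mathit{new}=\varphi(o,\mathit{old},\mathit{guess})$, where $o$ is the $\mathit{old}$ entry of the left neighbor.

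**(3)** If $\mathit{old}=\bot$, then $\mathit{new}$ is a blank square carrying $x_j$. It holds the head, in the initial state, iff there is no left neighbor.

By induction, the $\mathit{new}$ entries of a completed row $j$ spell the first $j$ squares after $j-1$ steps. Call a tile *halting* if its $\mathit{old}$ entry contains the halting state. Every $x$ has a tiling, and a tiling for $x$ avoids halting tiles iff $x\in L(M)$. Moreover, suppose that the rows below $j$ and an initial segment of row $j$ are tiled according to $\Delta$. If a halting tile occurs there, then $M$ halts on some word.

## 3 Critical Discount Factors

Consider a zero-sum repeated game in which every agent has the goal $R_i\ge0$. An $\Omega$-NE exists iff the agents can schedule their actions so that everyone breaks even. We define the *critical discount factor* by
$$\gamma^*=\sup\{\gamma>1 : \text{an $\Omega$-NE exists at }\gamma\},$$
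with $\gamma^*=1$ if the set is empty. Since the thresholds are $0$, normalizing the cumulative rewards would not change $\gamma^*$.

For example, suppose that in each round one of two agents pays the other one unit. At $\gamma=2$ they break even if Agent 0 is paid first and pays forever after. For $\gamma>2$ the first payment can never be made up, so $\gamma^*=2$.

The same reasoning handles every two-agent zero-sum repeated game. Let $A$ be the set of possible stage rewards of Agent 0. If $0\in A$, then every $\gamma$ admits an $\Omega$-NE. If the elements of $A$ are all positive or all negative, then none does. In the remaining case, let $a^+$ be the least positive element of $A$ and $a^-$ the greatest negative one.

**Theorem 1 (Two Agents).** *In this remaining case,*
$$\gamma^*=1+\max\left\{\frac{|\min A|}{a^+},\ \frac{\max A}{|a^-|}\right\}.$$

*Proof.* A play that starts with a positive reward has $R_0\ge a^++(\min A)/(\gamma-1)$, and some play attains this bound. The bound vanishes at $\gamma=1+|\min A|/a^+$ and is positive for larger $\gamma$. Plays that start with a negative reward are symmetric. ∎

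For three agents we use *voting games*. Such a game is given by a finite alphabet and a reward vector for each symbol. At each step every agent names a symbol. A symbol named at least twice is elected, and otherwise a default symbol is. The agents then receive the rewards of the elected symbol.

Every sequence of symbols results from a profile in which the agents vote for it unanimously, regardless of the history. No single agent can change an election under this profile, so it is an equilibrium in every subgame. Consequently, in a zero-sum voting game, an $\Omega$-NE exists iff $(0,0,0)$ is a pure Nash, or subgame-perfect, equilibrium payoff for optimizing agents. The results of the next section apply to those questions too.

## 4 Characterization of Equilibrium Discount Factors

Fix a machine $M$ and its tiling system. For a bounded sequence $(a_n)_{n\geq0}$ we write $\hat a(z)=\sum_n a_nz^n$. In this section $z$ plays the role of $1/\gamma$.

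Three agents who break even satisfy two independent equations. For a large integer $q$, we will arrange that these read $\hat b(z)=1/q$ and $\hat v(z)=\hat u(z)/q$. The first says that $b$ is an expansion of $1/q$ in the unknown base $\gamma$. Together they give $\hat v=\hat b\,\hat u$. So whatever is written on $u$ at time $m$ is heard again on $v$ at time $m+k$, for every $k$ with $b_k\neq 0$. We make these echoes dictate $b$ itself, so that the delays $k$ are exactly the powers of two. These delays turn the time axis into a grid.

### 4.1 The Grid

The *weight* of a positive integer is the number of ones in its binary expansion. We identify the cell $(i,j)$ with the time $2^i+2^j$. The cells are then the times of weight two, and they occur row by row from left to right. A *source* of $n$ is a time $m$ of weight one or two such that $n-m\in\{1,2,4,\dots\}$.

**Theorem 2 (Sources).** *Let $n\ge2$.*

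**(1)** *The number of sources of weight one is $1$ if $n$ has weight one, $2$ if $n$ has weight two, and $0$ otherwise.*

**(2)** *If $n$ is a cell, its sources of weight two are exactly its left and lower neighbors.*

**(3)** *There are at most three sources of weight two, and at most four sources in all.*

*Proof.* Part (1) counts the ordered ways of writing $n$ as a sum of two powers of two.

For the rest, subtract $2^k<n$ from $n$. If bit $k$ of $n$ is set, the weight drops by one. Otherwise the weight grows by $h-k-1$, where $h$ is the lowest set bit above $k$.

Let $n=2^i+2^j$ with $i<j$. The result has weight two exactly when $k=i-1\geq0$ or $k=j-1>i$, which proves (2). If $n$ has weight one, at most one $k$ gives weight two. If $n$ has weight three, exactly three do, and if it has larger weight, none does. Together with (1) and (2), this proves (3). ∎

### 4.2 The Stage Game

A *label* is either $\bullet$ or a pair in $\Theta\times\{0,1\}$. We number the labels $1,\dots,L$. A *symbol* is a tuple $\langle p,b,\ell,e\rangle$. Here $p$ and $b$ are integers, called the *marker* and the *pulse*. The entry $\ell$ is a label or "none", and $e\in\{-21,\dots,21\}^L$ is the *echo*. We say that label $l$ is *heard $m$ times* if $e[l]\equiv m \pmod 4$, where $0\le m\le3$, and that it is *heard* if $m\neq0$.

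The alphabet $\Sigma$ has two *special* symbols,
$$\mathsf{start}=\langle0,0,\text{none},\vec0\rangle,\qquad \mathsf{first}=\langle1,1,\bullet,\vec0\rangle .$$
Its *ordinary* symbols are all tuples with $p\in\{1,\dots,8\}$ and $p-b\in\{1,\dots,8\}$ that are of one of three kinds.

**(1)** *Clock symbols.* The label $\bullet$ is heard once, $b\equiv1\pmod4$, and $\ell=\bullet$.

**(2)** *Cell symbols.* The label $\bullet$ is heard twice, $b=0$, and $\ell=(\theta,\,p\bmod2)$ for a tile $\theta$. For each parity $c$, at most one label of the form $(\theta',c)$ is heard. Let $\theta_{\rm left}$ be the tile heard with the parity of $p$ and $\theta_{\rm low}$ the tile heard with the other parity, each being $\bot$ if there is none. We require $(\theta_{\rm left},\theta_{\rm low},\xi,\theta)\in\Delta$, where $\xi=1$ if $p>4$ and $\xi=0$ otherwise.

**(3)** *Blank symbols.* The label $\bullet$ is not heard, $b=0$, and $\ell$ is none.

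A symbol is *halting* if its entry $\ell$ contains a halting tile.

We attach three more integers to each symbol. Let $s=1$ for $\mathsf{start}$ and $s=0$ otherwise. Let $u=1+64^{\ell}$, or $u=1$ if $\ell$ is none. Let
$$v=p+\sum_{l=1}^L e[l]\,64^{l}.$$
With $C=64^{L+1}$ we have $|b|\le7$ and $|u|,|v|\le C$. Since $v\equiv p\pmod{64}$, only $\mathsf{start}$ has $v=0$.

Fix an integer $q\ge(200C)^2$. The game $\mathbb G(M,q)$ is the voting game on the non-halting symbols, with an arbitrary default. Agent 0 receives $qb-s$, Agent 1 receives $qv-u$, and Agent 2 receives minus their sum. For a sequence $\sigma_0\sigma_1\dots\in\Sigma^\omega$, put
$$X=q\,\hat b(z)-\hat s(z),\qquad Y=q\,\hat v(z)-\hat u(z).$$
The cumulative rewards at $\gamma=1/z$ are then $X$, $Y$ and $-X-Y$.

We now describe the intended plays. The *transcript* of a word $x$ and a tiling $\theta$ for $x$ starts with $\sigma_0=\mathsf{start}$. Put $x_0=0$. For $2^j\le n<2^{j+1}$, the symbol $\sigma_n$ has
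$$p_n=1+(j\bmod4)+4x_j,\qquad b_n=p_n-p_{n-1}.$$
Its label $\ell_n$ is $\bullet$ if $n=2^j$, is $(\theta(i,j),\,p_n\bmod2)$ if $n$ is the cell $(i,j)$, and is none otherwise. Its echo is
$$e_n[l]=\sum_{0<k<n,\ \ell_{n-k}=l}b_k. \tag{E}$$

The pulse $b_k$ vanishes unless $k$ is a power of two. In that case $b_k\equiv1\pmod4$ and $|b_k|\le7$. By Theorem 2(3), we get $|e_n[l]|\le21$, and each label is heard once for every source of $n$ that carries it. Markers in consecutive rows have different parities. Hence parts (1) and (2) of Theorem 2 show that $\sigma_n$ is an ordinary symbol for $n\geq2$, while $\sigma_1=\mathsf{first}$.

A transcript has $\hat s=1$ and $v_n=\sum_{k\le n}b_ku_{n-k}$. Therefore
$$X=q\,\hat b(z)-1,\qquad Y=X\,\hat u(z). \tag{T}$$

### 4.3 Balanced Plays Are Transcripts

Call a prefix $\sigma_0\dots\sigma_N$ *faithful* if it is given by the transcript formulas for some bits and some tiles that satisfy $\Delta$ on all cells up to time $N$. The next theorem shows that the agents cannot come close to breaking even in any other way. Put $z_0=1/(6\sqrt q)$, so that $Cz_0\le1/1200$.

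**Theorem 3 (Faithfulness).** *Let $\sigma\in\Sigma^\omega$, $0<z\le z_0$ and $N\ge0$. If $|X|\le4z^N$ and $|Y|\le4z^N$, then $\sigma_0\dots\sigma_N$ is faithful.*

*Proof.* Isolating the first term of $Y$ gives
$$q|v_0|\le 4+C+\frac{(q+1)Cz}{1-z}<q.$$
Thus $v_0=0$ and $\sigma_0=\mathsf{start}$.

Consider the power series with integer coefficients
$$\sum_m D_mz^m=\hat s\,\hat v-\hat b\,\hat u=\hat b\,Y-\hat v\,X .$$
Since $b_0=v_0=0$, we have $D_0=0$ and
$$\Big|\sum_mD_mz^m\Big|\le4z^N\cdot\frac{2Cz}{1-z}\le9Cz^{N+1}.$$
Let $1\le n\le N$. Assume that $\sigma_0\dots\sigma_{n-1}$ is faithful and that $D_0=\dots=D_{n-1}=0$. We show that $D_n=0$ and that $\sigma_0\dots\sigma_n$ is faithful.

First we bound $D_m$ for $m=n+d$, $d\geq1$, by a quantity that does not depend on $n$. There are three groups of terms.

**(1)** The sum $\sum_ks_kv_{m-k}$ has at most $d+2$ nonzero terms, since $s_k=0$ for $0<k<n$. Its absolute value is at most $C(d+2)$.

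**(2)** In $\sum_kb_ku_{m-k}$, at most $2(d+1)$ terms have $k\ge n$ or $m-k\ge n$. They contribute at most $14C(d+1)$.

**(3)** The other terms of that sum involve only the faithful prefix. Split each $u_{m-k}$ into $1$ and its label part. The ones contribute a sum of consecutive pulses. This is a difference of two markers, so it has absolute value at most $8$. A label part contributes only if $m-k$ is a source of $m$. By Theorem 2(3), the whole group contributes at most $8+28\cdot64^L\le C$.

Hence $|D_{n+d}|\le17C(d+1)$. Using $\sum_{d\ge1}(d+1)z^d\le3z$, we obtain
$$|D_n|\le9Cz^{N+1-n}+51Cz\le60Cz<1.$$
So $D_n=0$.

Let $e^*$ be the echo that (E) prescribes at time $n$. It depends only on the faithful prefix, and its entries have absolute value at most $21$. The equation $D_n=0$ reads
$$(p_n-b_n-p_{n-1})+\sum_{l=1}^L\big(e_n[l]-e^*[l]\big)64^l=0 .$$
Every bracket is an integer of absolute value less than $64$, so all of them vanish. Thus $p_n-b_n=p_{n-1}$ and $e_n=e^*$.

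If $n=1$, then $p_1-b_1=0$, so $\sigma_1$ is special. If it were $\mathsf{start}$, we would have
$$|X|\ge1-\frac{(7q+1)z^2}{1-z}\ge1-8qz^2\ge\frac79>4z,$$
contrary to the hypothesis. So $\sigma_1=\mathsf{first}$.

If $n\ge2$, then $p_n-b_n=p_{n-1}\ge1$, so $\sigma_n$ is ordinary. It hears exactly the labels of the sources of $n$, and Theorem 2(1) determines its kind.

- If $n=2^j$, it is a clock symbol. Then $p_n\equiv p_{n-1}+1\pmod4$, so $p_n=1+(j\bmod4)+4x_j$ for a unique bit $x_j$.
- If $n$ is a cell $(i,j)$, it is a cell symbol with $p_n=p_{n-1}$. By Theorem 2(2), $\theta_{\rm left}$ and $\theta_{\rm low}$ are the tiles of its left and lower neighbors. Also $\xi=x_j$, so its tile satisfies $\Delta$.
- Otherwise it is blank, with $p_n=p_{n-1}$ and no label.

In each case the extended prefix is faithful. ∎

### 4.4 Characterization of $\Omega$-NE Existence

The pulses of a transcript depend only on $x$. Write $B_x(z)$ for their series. Then
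$$B_x(z)=(1-z)\sum_{n\ge1}p_nz^n=z+\sum_{j\geq1}b_{2^j}z^{2^j}.$$
On $(0,z_0]$ we have $z\le B_x(z)\le2z$ and $B_x'(z)\ge1-21z>1/2$. So the equation $B_x(z)=1/q$ has exactly one solution there. Let $\Gamma(x)$ be its reciprocal. Then $q\le\Gamma(x)\le2q$. The derivative bound shows that $\Gamma(x)$ can be computed to any precision from finitely many bits of $x$.

The map $\Gamma$ is strictly increasing for the lexicographic order. Indeed, suppose that $x$ and $x'$ first differ at $j$, with $x_j<x'_j$. Their markers agree before time $2^j$, differ by $4$ at that time, and differ by at most $4$ afterwards. Hence $B_x<B_{x'}$ on $(0,z_0]$, and $\Gamma(x)<\Gamma(x')$.

**Theorem 4 (Characterization).** *Give each agent of $\mathbb G(M,q)$ the goal $R_i\ge0$. For every real $\gamma\ge6\sqrt q$, a pure $\Omega$-NE exists at $\gamma$ iff $\gamma=\Gamma(x)$ for some $x\in L(M)$.*

*Proof.* ($\rightarrow$) The game is zero-sum, so the elected sequence has $X=Y=0$ at $z=1/\gamma\le z_0$. By Theorem 3 all its prefixes are faithful. The symbols determine the bits and tiles, so the whole sequence is the transcript of a word $x$ and a tiling. No halting symbol is available, so $x\in L(M)$. By (T), $B_x(z)=1/q$, that is, $\gamma=\Gamma(x)$.

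($\leftarrow$) A tiling for $x\in L(M)$ has no halting tile, so the agents can elect its transcript. By (T), all three cumulative rewards vanish at $\gamma=\Gamma(x)$. ∎

This gives our main result, which should be compared with Theorem 1.

**Theorem 5 (Uncomputability).** *Consider three-agent zero-sum repeated games with integer rewards, pure strategies and goals $R_i\ge0$.*

**(1)** *It is undecidable whether $\gamma^*$ is at least a given integer.*

**(2)** *For no constant $K$ does an algorithm approximate $\gamma^*$ within a factor of $K$, even on games where $\gamma^*$ is finite.*

**(3)** *There is such a game for which $\gamma^*$ is finite, attained and uncomputable.*

*Proof.* By Theorem 4, the game $\mathbb G(M,q)$ has $\gamma^*\in[q,2q]$ if $L(M)\ne\emptyset$, and $\gamma^*\le6\sqrt q$ otherwise. This proves (1). Taking $q>36K^4$ proves (2).

For (3), let $L(M)$ be nonempty with no computable member. As a closed set it has a lexicographically greatest member $x$, and $\gamma^*=\Gamma(x)$. Suppose that $\gamma^*$ were computable. Given a prefix $w$ of $x$, we can compute the two reals $\Gamma(w01^\omega)<\Gamma(w10^\omega)$. If the next bit is $0$, then $\gamma^*$ is at most the first. If it is $1$, then $\gamma^*$ is at least the second. Sufficiently precise approximations tell these cases apart. So $x$ would be computable, a contradiction. ∎

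Part (3) can be stated without games. There is a finite set $A\subset\mathbb Z^2$ such that the least $z\in(0,1)$ at which some power series with coefficients in $A$ vanishes is uncomputable.

## 5 Games with States

Theorem 4 concerns large discount factors and a prescribed winning set. We now use states to remove both restrictions.

Fix rationals $1<\gamma_1<\gamma_2$. Choose an integer $g$ with $\gamma_1^g\ge(200C)^2$ and $\gamma_2^g\ge4\gamma_1^g$, and let $q=\lceil\gamma_1^g\rceil$. Then $[q,2q]\subseteq[\gamma_1^g,\gamma_2^g]$. The game $\mathbb H$ has an entry step, which uses a constant $c=0$, followed by a main part.

In the *entry step* each agent either joins or stays out, and an agent who stays out names a bit. If all join, they receive $0$ and the main part begins. Otherwise one agent who stayed out is *selected* and receives $c$. The other two receive $c-2$, and all later rewards are $0$. A lone agent who stays out is selected. If several stay out, the parity of the sum of their bits selects either the lowest-numbered or the highest-numbered of them.

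In the *main part* the agents hold an election of $\mathbb G(M,q)$ at times $1,g+1,2g+1,\dots$. All other rewards are $0$. The first two elections are fixed to return $\mathsf{start}$ and $\mathsf{first}$. After that the state stores the last marker, and only ordinary symbols for which $p-b$ equals that marker are eligible. If no eligible symbol has a majority, the eligible blank symbol with echo $\vec0$ is elected.

If all agents join, their cumulative rewards are $X/\gamma$, $Y/\gamma$ and $(-X-Y)/\gamma$, evaluated at $z=\gamma^{-g}$. For every electable sequence and every $z\in(0,1)$ we have $\hat s=1$ and $\hat b=(1-z)\sum_{n\ge1} p_nz^n\ge z$. Hence
$$X\ge qz-1. \tag{B}$$

**Theorem 6 (Existence of Equilibria).** *For the three-agent game $\mathbb H$ and every real $\gamma>1$, the following are equivalent.*

**(1)** *There is a pure Nash equilibrium for the goals $R_i\ge0$.*

**(2)** *There is a pure Nash equilibrium for optimization goals.*

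**(3)** *$\gamma^g=\Gamma(x)$ for some $x\in L(M)$.*

*All such $\gamma$ lie in $[\gamma_1,\gamma_2]$.*

*Proof.* Suppose that someone stays out. Then an unselected agent can become selected by changing its own action. If one agent is out, another goes out with a suitable bit. If several are out, whichever of the lowest and the highest was not selected flips its bit. This raises that agent's reward from $c-2$ to $c$. So in any equilibrium of either kind all agents join.

Each agent could then secure $c=0$ by staying out, so an equilibrium gives $R_i\ge0$ to everyone. Conversely, a sequence with all $R_i\ge0$ yields an equilibrium of both kinds under unanimous voting, since staying out is the only deviation that has any effect.

Thus (1) and (2) each hold iff some electable sequence has $X=Y=0$. By (B), this forces $z\le1/q\le z_0$, and Theorem 4 gives (3). Conversely, transcripts without halting symbols are electable, so (3) gives such a sequence by (T). The last claim follows from $q\le\Gamma(x)\le2q$. ∎

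Therefore, for each fixed nondegenerate interval $I\subseteq(1,\infty)$, it is undecidable whether a three-agent game has a pure Nash equilibrium for some real $\gamma\in I$. Moreover, some three-agent game has a pure Nash equilibrium at a discount factor in $I$, yet has none at any computable discount factor. Both statements hold for either type of goal.

## 6 Relationship to $\epsilon$-Equilibria

So far the agents had to break even exactly, which may require an irrational discount factor. We now show that undecidability does not depend on this.

Let $\mathbb H^+$ be obtained from $\mathbb H$ by three changes: **(1)** the entry step uses $c=1$; **(2)** halting symbols are allowed; **(3)** the first time a halting symbol is elected, each agent receives an additional reward of $1$.

**Theorem 7 (Strict Goals and $\epsilon$-Equilibria).** *At every $\gamma>1$, the three-agent game $\mathbb H^+$ has a pure $1$-equilibrium iff it has a pure Nash equilibrium for the goals $R_i>0$. If $M$ halts on some word, such equilibria exist for all $\gamma$ in some nondegenerate subinterval of $[\gamma_1,\gamma_2]$. Otherwise they exist for no $\gamma>1$.*

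*Proof.* If someone stays out, an unselected agent can move from $-1$ to $1$, as in Theorem 6. This rules out both kinds of equilibrium. If all join, staying out yields $1$. That deviation gains less than $1$ iff $R_i>0$, and it also meets the goal $R_i>0$. Using unanimous voting, we see that each kind of equilibrium exists iff some electable sequence gives $R_i>0$ to all three agents.

Suppose that $M$ halts on $x$. A transcript for $x$ then contains a halting symbol. At $\gamma=\Gamma(x)^{1/g}$ it has $X=Y=0$, so the additional reward makes every $R_i$ positive. By continuity the same sequence works for all nearby $\gamma$.

Conversely, suppose that a sequence makes every $R_i$ positive. Since their sum is positive, the sequence has a first halting symbol $\sigma_N$, and $N\geq1$. We have $X>-z^N$, $Y>-z^N$ and $X+Y<z^N$. Hence $|X|,|Y|<2z^N$. By (B), $qz-1<2z$, so $z<1/(q-2)\le z_0$. By Theorem 3, the prefix $\sigma_0\dots\sigma_N$ is faithful. It contains a halting tile, so $M$ halts on some word. ∎

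It follows that, for each fixed nondegenerate interval, it is undecidable whether a three-agent game has a pure $1$-equilibrium at some *rational* discount factor in that interval. The same holds for pure Nash equilibria under strict satisficing goals.

## 7 Patient Agents

A folk theorem describes what happens for *all* $\gamma$ close to $1$. The previous sections leave open that this question is decidable. We rule this out with a different construction, in which the threat of deviation does the checking.

Take a deterministic two-counter machine that starts with empty counters in a non-halting state. Whether it halts is undecidable [Minsky, 1967]. Encode its counters $c_1,c_2$ after $t$ steps by $N_t=2^{c_1}3^{c_2}5^t$. The control state and $N_t\bmod6$ determine the next control state and the ratio
$$f=N_{t+1}/N_t\in\{5,\ 10,\ 15,\ 5/2,\ 5/3\}.$$
The ratio $5/2$ occurs only for even residues, and $5/3$ only for residues divisible by $3$. For the halting state we set $f=0$.

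We build a finite graph whose edges add units to two *tanks* or remove units from them. An opening edge adds one unit to tank $0$. Then come rounds $t=0,1,\dots$, where round $t$ drains tank $t\bmod2$ and fills the other.

- The first edge of a round guesses a residue $r\in\{1,\dots,6\}$. With the control state, this fixes $f$ and the next control state. The edge removes $r$ units and adds $fr$.
- It may be followed by any number of edges, possibly infinitely many, that each remove $6$ units and add $6f$.
- Round $0$ is restricted to a single edge with $r=1$.
- The round of the halting state ends in a sink, whose loop changes nothing.

Tank $0$ is *inspected* at the initial vertex. At the first vertex of each round, the tank that this round does not drain is inspected. Both tanks are inspected at the sink.

The game $\mathbb P$ has an *observer* and four agents $a^+,a^-$ for $a\in\{0,1\}$. Three of these four choose edges by majority vote, with a default edge at each vertex. If an edge changes tank $a$ by $w$, then Agent $a^\pm$ receives $\pm10^6w$. The observer receives $0$.

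Agent $a^-$ may *quit* at any vertex, and Agent $a^+$ may quit where tank $a$ is inspected. If anyone quits, no edge is taken and all five agents receive $-1$. Agents $0^+$ and $0^-$ then play one round of matching pennies, whose loser receives $-1$. All other rewards after quitting are $0$.

In the satisficing version, the observer has the goal $R_i\ge0$ and the others have the goal $R_i\ge1$. We let $W$ contain only the observer.

**Theorem 8 (Patient Agents).** *If the counter machine halts, there is one pure profile of the five-agent game $\mathbb P$ that, for all $\gamma$ sufficiently close to $1$, is both a $W$-NE and a Nash equilibrium for optimization goals. If it does not halt, there is no pure equilibrium of either kind for any $\gamma>1$.*

*Proof.* Put $z=1/\gamma$. For a path, let $P_a(n)$ be the discounted sum of the changes to tank $a$ before time $n$. Agent $a^\pm$ earns $\pm10^6P_a(\infty)$ on the path. By quitting at time $n$ it earns at most $\pm10^6P_a(n)-z^n$. It can attain this amount, since it can win matching pennies against a pure strategy.

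Suppose that the machine halts. Let the agents vote unanimously for the path on which round $t$ removes exactly $N_t$ units, and let them never quit. At $z=1$, each $P_a(n)$ is nonnegative, and it vanishes at inspections and at $n=\infty$. So at $z=1$ every agent earns $0$, and every permitted quit earns at most $-1$.

Only finitely many times precede the sink. By continuity, for $z$ close to $1$ the four agents earn less than $1$, and quitting at any of those times lowers their reward. Quitting at the sink lowers it for every $z$. The observer earns $0$. So the profile is an equilibrium of both kinds.

Now suppose that the machine does not halt but that an equilibrium exists. Nobody quits on its primary trace. For optimization goals the loser of matching pennies would deviate, and in a $W$-NE the observer must be satisfied. So the trace follows a path of the graph.

Put $\eta=2\cdot10^{-6}$. Let $\kappa_a=P_a(\infty)$ for optimization goals and $\kappa_a=0$ for a $W$-NE. Since quitting is not profitable,
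$$P_a(n)\ge\kappa_a-\eta\ \text{ for all } n,\qquad P_a(n)\le\kappa_a+\eta\ \text{ at inspections of tank } a. \tag{Q}$$

Let $\delta=1-z$, and let $\tau_t$ be the time at which round $t$ starts. We prove by induction that round $t$ removes exactly $N_t$ units and that
$$\delta N_t^2\le48\eta .$$
This is a contradiction, because $\delta>0$ and $N_t\to\infty$.

Round $0$ removes $N_0=1$ unit. Tank $0$ is inspected at times $0$ and $2$, so (Q) gives $\delta=P_0(2)-P_0(0)\le2\eta$.

Let $t\ge1$, $N=N_t$ and $a=t\bmod2$. Earlier rounds removed the correct amounts, so they guessed the correct residues. Hence round $t-1$ added exactly $N$ units to tank $a$. Since $N\le15N_{t-1}$, we have $\delta N^2\le225\cdot48\eta<1/40$. Since each ratio is at least $5/3$, we also have $\tau_t\le1+\sum_{t'<t}N_{t'}\le3N$.

Thus the $N$ additions, and the first $N+1$ removals as far as they exist, all occur by time $4N$. Each is discounted by a factor between $1-4\delta N$ and $1$. Tank $a$ is inspected at $\tau_{t-1}$, and also at $\tau_{t+1}$ if round $t$ ends.

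Suppose that round $t$ removes more than $N$ units, which includes the case that it never ends. Let $n$ be the time just after the $(N+1)$-st unit is removed. Then
$$P_a(n)-P_a(\tau_{t-1})\le N-(N+1)(1-4\delta N)\le-1+8\delta N^2<-2\eta,$$
contradicting (Q). If the round removes fewer than $N$ units, then
$$P_a(\tau_{t+1})-P_a(\tau_{t-1})\ge N(1-4\delta N)-(N-1)=1-4\delta N^2>2\eta,$$
again contradicting (Q). So it removes exactly $N$.

Let $\alpha_i$ and $\beta_i$ be the times at which the $i$-th unit is added and removed. At most six units are removed per step, so $\beta_i-\alpha_i\ge i/6$. Also $z^{\beta_i}\ge1-4\delta N\geq1/2$. By (Q),
$$2\eta\ \ge\ \sum_{i=1}^N\big(z^{\alpha_i}-z^{\beta_i}\big)\ \ge\ \sum_{i=1}^N\delta(\beta_i-\alpha_i)z^{\beta_i}\ \ge\ \frac{\delta N^2}{24}.$$
This completes the induction. ∎

Hence no decidable condition on five-agent games characterizes when all sufficiently patient agents have a pure Nash equilibrium for optimization goals, or a pure $W$-NE. The same is true if one profile must serve all discount factors near $1$, in the spirit of the Blackwell equilibria of Cavounidis et al. [2025].

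## 8 Conclusion

Pure satisficing equilibria can be found with automata when the discount factor is a known integer. We have shown that the discount factor itself cannot in general be synthesized.

First, the critical discount factor of a zero-sum repeated game has a closed form for two agents and can be uncomputable for three. Second, in three-agent games with states, the existence of a suitable discount factor is undecidable on every nondegenerate interval. This holds for satisficing goals, optimization goals and $1$-equilibria. Third, with five agents, the problem remains undecidable in the limit of perfect patience.

Several questions remain. We do not know what happens for two agents whose rewards are not zero-sum. Our repeated games have very large critical discount factors, and it would be interesting to obtain moderate ones without states, possibly with more agents. Finally, all our proofs use pure strategies, and they do not address mixed strategies or public randomization.
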